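\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lo}{\underline{p}}
\DeclareMathOperator{\last}{last}
\DeclareMathOperator{\idle}{idle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\vol}{vol}

\title{Noise Instead of Clairvoyance:\\ A Smoothed Analysis of Flow Time Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

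\begin{abstract}
We study online preemptive scheduling without speed augmentation. An oblivious adversary chooses the instance, each job size is multiplied by independent noise, and we compare the expected cost with that of the offline optimum. Under Pareto noise of scale $\eps\in(0,1)$, the non-clairvoyant algorithm Weighted Shortest Elapsed Time First (WSETF) is $\eps^{-1/(1-\eps)}$-competitive for weighted flow time on one machine, and no non-clairvoyant algorithm does better. On $m\ge2$ identical machines its ratio is $\Theta(m)^{1/\eps}$, and even clairvoyant online algorithms cannot beat $m^{1/\eps}$. On these machines we also characterize the finite-mean noise distributions that admit a bounded ratio. For unit weights the ratio drops to a polynomial in $m$ and $1/\eps$, and SRPT attains such a bound already under uniform noise on $[1,1+\eps]$. Our starting point is a worst-case result: on one machine, WSETF is $2$-competitive for fractional weighted flow time.
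\end{abstract}

\section{Introduction}

We study preemptive scheduling of jobs that arrive online. Job $j$ has release date $q_j$, weight $w_j$, and size $p_j$. The goal is to minimize the weighted flow time $\sum_j w_j(C_j-q_j)$, where $C_j$ is the completion time of $j$. With known sizes, unit weights, and one machine, Shortest Remaining Processing Time (SRPT) is optimal~\cite{Sch68}. Dropping any one of these three assumptions rules out a constant competitive ratio: see \cite{MPT94} for unknown sizes, \cite{BC09,Lin26} for weights, and \cite{LR07} for parallel machines. With both weights and parallel machines, the lower bound is polynomial~\cite{CKZ01}. The usual remedy is to give the algorithm faster machines~\cite{KP00}.

Gupta, Kaplan, Lindermayr, Schl\"oter, and Yingchareonthawornchai~\cite{GKL25} asked how much knowledge of the sizes is needed if there is no extra speed. For unit weights on one machine, they obtained the ratio $\lceil1/\eps\rceil$ when each size is revealed once an $\eps$-fraction of the job remains. Their simplified analysis~\cite{GKL26a} shows what this knowledge says about a job whose size is still hidden: its remaining time is at least a fixed fraction of its elapsed time.

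We show that it suffices for this to hold with a fixed \emph{probability}. The algorithm then needs no information about the sizes. Moreover, its ratio stays bounded with weights and on any fixed number of machines, where even full clairvoyance fails in the worst case.

\paragraph{The Model.}
Fix a positive random variable $\xi$, the \emph{noise}. An adversary chooses all release dates, weights, and base sizes $\hat p_j$ in advance. Then $p_j=\hat p_j\xi_j$ for independent copies $\xi_j$ of $\xi$. A clairvoyant algorithm learns $p_j$ at time $q_j$. A non-clairvoyant algorithm learns neither $\hat p_j$ nor $p_j$ before $j$ completes. An algorithm is $c$-competitive if $\E[\ALG]\le c\cdot\E[\OPT]$ for every choice of the adversary, where $\OPT$ is the offline optimum for the realized sizes.

The \emph{tail ratio} of a positive random variable $p$ is
\[
D_p(\lambda):=\sup_{y>0:\ \Pr[p>y]>0}\ \frac{\Pr[p>y]}{\Pr[p>\lambda y]}\qquad(\lambda\ge1).
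\]
It is submultiplicative in $\lambda$ and does not change when $p$ is scaled. Throughout, $\eps\in(0,1)$. We call $p$ \emph{$\eps$-smooth} if $D_p(\lambda)\le\lambda^{1/\eps}$ for all $\lambda\ge1$. The main example is \emph{Pareto noise}, where $\Pr[\xi>y]=y^{-1/\eps}$ for $y\ge1$. It changes a typical size by a factor of $1+O(\eps)$. Power-law tails have also been observed in process lifetimes~\cite{HD97}.

Our algorithm is Weighted Shortest Elapsed Time First (WSETF), which uses no knowledge of the distributions. On one machine we determine the best ratio exactly.

\begin{theorem}\label{thm:single}
For independent $\eps$-smooth sizes, WSETF is $\eps^{-1/(1-\eps)}$-competitive for weighted flow time on a single machine. Under Pareto noise, no randomized non-clairvoyant algorithm has a smaller ratio, even for unit weights. If all moments of the noise are finite, no such algorithm has a bounded ratio.
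\end{theorem}

This ratio is $1/\eps+\ln(1/\eps)+o(1)$ as $\eps\to0$. Our main result concerns parallel machines with migration.

\begin{theorem}\label{thm:parallel}
For independent sizes with tail ratios at most $D(\cdot)$, WSETF is $48\,D(2)\,D(200m)$-competitive for weighted flow time on $m$ related machines. Conversely, for every noise $\xi$ with finite mean, every online algorithm on $m\ge2$ identical machines has ratio at least $D_\xi(m)$, even if it is randomized and clairvoyant.
\end{theorem}

Thus, on $m\ge2$ identical machines, a noise with finite mean admits a bounded ratio if and only if $D_\xi(2)<\infty$. In that case WSETF is within a factor $48D_\xi(2)^9$ of the best clairvoyant ratio, for every $m$. For Pareto noise the best ratio lies between $m^{1/\eps}$ and $48(400m)^{1/\eps}$.

The exponential dependence on $1/\eps$ is caused by the weights. So is the need for a heavy tail when sizes are known.

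\begin{theorem}\label{thm:unit}
Consider unit weights and $m$ related machines. Under Pareto noise, WSETF is $O(m^3\eps^{-4}\log^3(2m/\eps))$-competitive. Under Pareto noise, and also under uniform noise on $[1,1+\eps]$, SRPT is $O(m^3\eps^{-3}\log^2(2m/\eps))$-competitive.
\end{theorem}

We have not optimized these exponents. For fixed $m$, the theorem shows that the logarithmic lower bound of \cite{LR07} does not survive a small uniform perturbation of the sizes. Our last result needs no noise. In the \emph{fractional} weighted flow time, job $j$ incurs cost at rate $w_j$ times its unprocessed fraction.

\begin{theorem}\label{thm:fractional}
In the worst case, WSETF is $2$-competitive for fractional weighted flow time on a single machine. No randomized non-clairvoyant algorithm has a smaller ratio.
\end{theorem}

The closest earlier work is by Becchetti et al.~\cite{BLM06}, who introduced smoothed competitive analysis. They consider unit weights, one machine, and sizes in $[1,2^K]$ whose $k$ lowest bits are uniformly random. They bound $\E[\ALG/\OPT]$ for Multilevel Feedback by $O(2^{K-k})$, which depends on the range of the sizes. Our theorems bound the ratio of expectations; Remark~\ref{rem:ratio} treats their measure in the same setting of unit weights and one machine.

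Without noise, the best non-clairvoyant ratio for $n$ unit-weight jobs on one machine is $\Theta(\log n)$ with randomization~\cite{MPT94,BL04} and polynomial without it~\cite{MPT94,BELS26}. Approximate size estimates that arrive during processing restore a constant ratio~\cite{GKL26b}. On one machine, WSETF was known to be $(1+\eps)$-speed $(1+1/\eps)$-competitive~\cite{KC03,BD07}, and $2$-competitive for weighted \emph{completion} time~\cite{JSSW22}. Queueing theory has heavy-traffic guarantees for its unweighted version with Pareto sizes~\cite{BG06} and for SRPT on parallel servers~\cite{GSH18}. These assume Poisson arrivals and identically distributed sizes.

\subsection{Technical Overview}

As in \cite{GKL26a}, we fix a target time $t$ and compare volumes at that time. There are three main steps.

\paragraph{Proportional Fairness instead of Fast-Forwarding.}
The level of a job is its elapsed time divided by its weight. On one machine, consider the last time before $t$ at which no active job was below level $x$. From then on all older jobs are frozen in the sense of \cite{GKL26a}, which gives a volume inequality of the kind used since \cite{KP00}. We integrate these inequalities against $dx/x^2$. The result says that the elapsed times of WSETF are proportionally fair among all schedules, including offline ones. This mirrors the link between max-min fairness and convex optimization over polymatroids~\cite{Fuj80}.

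\paragraph{Inflating One Job instead of Speeding Up the Machines.}
On $m$ machines the algorithm can fall behind by about $m$ jobs at every scale~\cite{LR07}. We trace each such lag to at most $m$ \emph{pivotal} jobs. If a pivotal job had been $O(m)$ times larger, the optimum would have been behind as well, and a heavy tail makes this outcome comparably likely. The difficulty is that pivotal jobs may be long complete and that many outcomes are charged to the same inflated one. The Deflation Lemma bounds this total charge.

\paragraph{Entropy instead of Local Competitiveness.}
For unit weights we amortize over time. Consider the time that an adversary spends on small jobs shortly after a larger job. Either the noise makes the optimum pay for this time, or the adversary has left some idle time after the larger job. Leaving such holes at many scales forces the load elsewhere very close to $1$, and then the noise builds long queues. We measure this with a telescoping entropy. The idea comes from dimension bounds for porous measures~\cite{Shm12}.

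\section{The Weighted-Shortest-Elapsed-Time-First Algorithm}

The machines have speeds $\sigma_1\ge\dots\ge\sigma_m>0$, scaled to sum to $1$, and $\sigma_i:=0$ for $i>m$. A job uses one machine at a time. With time sharing, rates $(\rho_j)$ are feasible if any $k$ jobs get total rate at most $\sigma_1+\dots+\sigma_k$. Let $e_j(u)$ be the work done on $j$ by time $u$, and call $e_j(u)/w_j$ its \emph{level}.

WSETF runs the active (released and unfinished) job with the $i$th lowest level on machine $i$, and resolves ties by time sharing. Formally:
\begin{enumerate}[nosep]
\item For every $x$, if $k$ active jobs have level below $x$, they get total rate $\sigma_1+\dots+\sigma_k$.
\item Among all feasible rates with this property, WSETF minimizes $\sum_j\rho_j^2/w_j$.
\end{enumerate}
On one machine, the jobs of lowest level share the machine in proportion to their weights.\footnote{The schedule is well defined. By \cite{Fuj80}, tied jobs whose levels grow more slowly occupy the faster machines. So the rates stay valid until a job arrives, a job completes, or two levels meet, and a new job gets positive rate. A meeting only enlarges the set of admissible rates. If it changes the rates, it strictly decreases the minimum in Rule~2, which has finitely many possible values.}

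\begin{observation}\label{obs:rates}
Let $K$ be the set of active jobs below level $x$. If $|K|\ge m$, then $K$ gets total rate $1$. In every case, the capacity not given to $K$ is at most $m\rho_j$ for each $j\in K$.
\end{observation}

Indeed, if $k=|K|<m$, then each job in $K$ has rate at least $\sigma_k$, and $\sum_{i>k}\sigma_i\le m\sigma_k$.

\paragraph{Terminology.}
Fix a time $t$ that is not a release date, and consider only jobs released before $t$. Write $e_j:=e_j(t)>0$, $r_j:=p_j-e_j$, and $\ell_j:=e_j/w_j$. Let $J(s)$ be the set of jobs released in $[s,t)$, and let $W(t)$ be the weight of the active jobs of WSETF. For $\kappa\ge1$ define
\[
\Psi_\kappa(t):=\sum_j w_j\bigl(\min\{p_j/e_j,\kappa\}-1\bigr).
\]

Our benchmark is a \emph{single machine of speed $1$}, which can simulate the $m$ machines. The \emph{reference schedule} is an offline schedule on this machine that minimizes $\sum_jw_jf_j$, where $f_j$ is the unprocessed fraction of $j$ at time $t$. Let $\Phi^*(t)$ be the minimum, and let $e_j^*:=(1-f_j)p_j$. Then $\ALG=\int W(t)\,dt$, while $\int\Phi^*(t)\,dt$ is at most the optimal fractional cost and hence at most $\OPT$.

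\begin{defn}[Sparse times]
For a level $x>0$, let $H(s):=\{j: q_j<s,\ e_j(s)<\min\{p_j,xw_j\}\}$. Time $s$ is \emph{sparse} if $|H(s)|<m$. Let $\last(u)$ be the latest sparse time in $[0,u]$.
\end{defn}

This time exists because $0$ is sparse and each job belongs to $H(s)$ for an open interval of times $s$. The next lemma takes the place of $\eps$-clairvoyance.

\begin{lemma}[Survival]\label{lem:survival}
For independent sizes with tail ratios at most $D(\cdot)$, we have
$\E[\Psi_\kappa(t)]\ge\E[W(t)]\cdot\int_1^\kappa d\lambda/D(\lambda)$.
\end{lemma}

\begin{proof}
Fix a job $j$ and all other sizes. Let $\theta_j$ be the work that $j$ would receive by time $t$ if it never completed. By non-clairvoyance, $e_j=\min\{p_j,\theta_j\}$, and $j$ is active if and only if $p_j>\theta_j$. Hence
\[
\E\bigl[\min\{p_j/e_j,\kappa\}-1\bigr]=\int_1^\kappa\Pr[p_j>\lambda\theta_j]\,d\lambda\ge\Pr[p_j>\theta_j]\int_1^\kappa\frac{d\lambda}{D(\lambda)}.\qedhere
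\]
\end{proof}

\section{Analysis on a Single Machine}

Both upper bounds for one machine follow from the next lemma. All lower bounds are proved in Section~\ref{sec:lower}.

\begin{lemma}[Fairness Lemma]\label{lem:fair}
If $m=1$, then $\sum_jw_j(e_j^*-e_j)/e_j\le0$. Consequently, $\Psi_\kappa(t)\le\kappa\,\Phi^*(t)$ for all $\kappa\ge1$.
\end{lemma}

\begin{proof}
Let $x>0$ differ from all $\ell_j$, and let $s=\last(t)$. During $(s,t]$ the machine is busy and works only below level $x$. As $H(s)=\varnothing$, it works only on $J(s)$. Thus $\sum_{j\in J(s)}e_j=t-s\ge\sum_{j\in J(s)}e_j^*$, and all jobs in $J(s)$ have $\ell_j<x$. Every other job with $\ell_j<x$ is complete, since it is not in $H(s)$, and so has $e_j^*\le e_j$. Therefore
\[
\sum_{j:\ \ell_j<x}(e_j^*-e_j)\le0 .
\]
Integrating against $dx/x^2$ gives the first claim. The second follows because
$e_j^*/e_j\ge(1-f_j)\min\{p_j/e_j,\kappa\}\ge\min\{p_j/e_j,\kappa\}-\kappa f_j$.
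\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:single} and~\ref{thm:fractional}]
Since $r_j/p_j\le\min\{r_j/e_j,1\}$, the fractional weight of WSETF is at most $\Psi_2(t)\le2\Phi^*(t)$.

For $\eps$-smooth sizes, take $\kappa=\eps^{-\eps/(1-\eps)}$, so that $\int_1^\kappa\lambda^{-1/\eps}d\lambda=\eps$. Lemmas~\ref{lem:survival} and~\ref{lem:fair} give $\E[W(t)]\le(\kappa/\eps)\E[\Phi^*(t)]=\eps^{-1/(1-\eps)}\E[\Phi^*(t)]$. In both cases we integrate over $t$.
\end{proof}

\begin{remark}\label{rem:ratio}
For unit weights, one machine, and Pareto noise, we also have $\E[\ALG/\OPT]\le12/\eps+9/(1-\eps)$. To see this, condition on the schedule up to time $t$, with $k\ge1$ active jobs. Independently, each of them has $p_j\ge(1+\eps)e_j$ with probability at least $1/3$. By Chebyshev's inequality, fewer than $k/6$ do so with probability at most $9/k$. Otherwise, Lemma~\ref{lem:fair} with $\kappa=1+\eps$ gives $k\le12\Phi^*(t)/\eps$. The exceptional events contribute expected cost at most $9\,\E[\sum_jp_j]=9\sum_j\hat p_j/(1-\eps)$, and $\OPT\ge\sum_j\hat p_j$ always holds.
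\end{remark}

\section{Analysis on Parallel Machines}\label{sec:parallel}

The aim of this section is the following local bound.

\begin{lemma}\label{lem:local}
For independent sizes with tail ratios at most $D(\cdot)$, we have $\E[\Psi_2(t)]\le48\,D(200m)\,\E[\Phi^*(t)]$.
\end{lemma}

By Lemma~\ref{lem:survival}, $\E[W(t)]\le D(2)\E[\Psi_2(t)]$, so this gives the upper bound in Theorem~\ref{thm:parallel}. The sizes are fixed until Section~\ref{sec:coupling}. We split both sides by level. Let
\[
A_x:=\sum_{j:\ \ell_j<x}\min\{r_j,e_j\}\qquad\text{and}\qquad F_x:=\sum_{j:\ \ell_j\le x}f_je_j .
\]
Then $\Psi_2(t)=\int_0^\infty A_x\,dx/x^2$ and $\Phi^*(t)=\int_0^\infty F_x\,dx/x^2$.

\subsection{Window Lemma}

Fix a level $x$, and let $a_j:=\min\{e_j,xw_j\}$ be the work done on $j$ below this level. Let $\idle(s)$ be the capacity in $[s,t]$ that WSETF does not spend below level $x$. Define
\[
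v(s):=\sum_{j\in H(s)}a_j\qquad\text{and}\qquad\gap(s):=t-s-\sum_{j\in J(s)}a_j .
\]
After time $s$, only jobs in $H(s)\cup J(s)$ receive work below level $x$. Hence $\gap(s)\le\idle(s)+v(s)$.

\begin{lemma}[Window Lemma]\label{lem:window}
For every $s\in[0,t]$:
\begin{enumerate}[(i),nosep]
\item $\idle(\last(s))=\idle(s)$, and $\idle(q_j)\le\idle(s)+ma_j$ for all $j\in H(s)$.
\item $\sum_{j\in J(s)}(e_j^*-a_j)\le\gap(s)$ and $\sum_{j\in J(s)}f_ja_j\le F_{2x}+\gap(s)$.
\item The jobs $j\in J(s)$ with $p_j\le2xw_j$ have total size at least $t-s-4\gap(s)-2F_{2x}$.
\item $A_x\le2v(\last(t))+2F_x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply Observation~\ref{obs:rates} during $(\last(s),s]$ and during $(q_j,s)$.

(ii) The reference schedule does at most $t-s$ work on $J(s)$, which gives the first inequality. In the second, jobs with $\ell_j\le2x$ contribute at most $F_{2x}$. The others have $a_j\le e_j-a_j$, and $\sum_{j\in J(s)}(e_j-a_j)\le\gap(s)$.

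(iii) We have $e_j^*\ge(1-f_j)\min\{p_j,2a_j\}\ge\min\{p_j,2a_j\}-2f_ja_j$. So (ii) gives
\begin{equation}\label{eq:window}
\sum_{j\in J(s)}\min\{p_j-a_j,a_j\}\le\gap(s)+2\sum_{j\in J(s)}f_ja_j\le3\gap(s)+2F_{2x}.
\end{equation}
Each job with $p_j>2xw_j$ contributes $a_j$ to the left side. Subtract these jobs from $\sum_{j\in J(s)}a_j=t-s-\gap(s)$, and use $p_j\ge a_j$ for the rest.

(iv) Let $s=\last(t)$. Then $\idle(s)=0$, so $\gap(s)\le v(s)$, and all $j\in J(s)$ have $a_j=e_j$. By the first inequality in \eqref{eq:window}, the jobs in $J(s)$ contribute at most $v(s)+2F_x$ to $A_x$. Every other contributing job lies in $H(s)$, and these contribute at most $v(s)$.
\end{proof}

\subsection{Pivot Lemma}

We next bound the lag $v(\last(t))$. Call $j$ \emph{$x$-small} if $p_j\le xw_j$. The \emph{slack} and the \emph{value} of $j$ at level $x$ are
\[
d_j(x):=\min_{0\le s\le q_j}\Bigl(t-s-\sum_{i\in J(s)\text{ $x$-small}}p_i\Bigr),
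\qquad
z_j(x):=\begin{cases}p_j&\text{if }p_j\le xw_j,\\ e_j&\text{if }e_j\le xw_j<p_j,\\ 0&\text{otherwise.}\end{cases}
\]
Note that $q_i\ge q_j$ implies $d_i(x)\le d_j(x)$.

\begin{defn}[Pivotal jobs]
Job $j$ is \emph{pivotal} at level $x$ if $z_j(x)>0$ and $d_j(x)\le48m\,z_j(x)$. Let $G_x$ consist of the $m$ pivotal jobs of largest value, with ties broken by index, or of all pivotal jobs if there are fewer. Let $M_x:=\sum_{j\in G_x}z_j(x)$.
\end{defn}

\begin{lemma}[Pivot Lemma]\label{lem:pivot}
At every level $x$, we have $v(\last(t))\le F_{2x}+2M_{2x}$.
\end{lemma}

\begin{proof}
Among the sparse times $s\le t$ with $\idle(s)\le v(s)/4$, choose one that maximizes $v(s)$, and write $v:=v(s)$. The time $\last(t)$ qualifies, so $v\ge v(\last(t))$. We may assume $v>F_{2x}$.

Let $G:=\{j\in H(s): a_j\ge v/(4m),\ \ell_j\le2x\}$. The jobs of $H(s)$ that violate the first condition contribute at most $v/4$ to $v$. A job that violates the second receives $e_j-a_j\ge a_j$ work above level $x$ after time $s$. So these jobs contribute at most $\idle(s)\le v/4$. Hence $\sum_{j\in G}a_j\ge v/2$.

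Take $j\in G$ and let $s':=\last(q_j)$. By Lemma~\ref{lem:window}(i), $\idle(s')\le v/4+ma_j\le2ma_j$. By the choice of $s$, we have $v(s')\le\max\{v,4\idle(s')\}\le8ma_j$. Thus $\gap(s')\le10ma_j$, and Lemma~\ref{lem:window}(iii) gives
\[
d_j(2x)\le40ma_j+2F_{2x}\le48ma_j .
\]
Since $z_j(2x)\ge a_j$, job $j$ is pivotal at level $2x$. As $|G|<m$, we get $M_{2x}\ge v/2$.
\end{proof}

For the size vector $p$, define the \emph{charge} of job $j$ as $\varphi_j(p):=\int_0^\infty\mathbf 1[j\in G_x]\,z_j(x)\,dx/x^2$. Each of the two nonzero cases of $z_j$ contributes at most $w_j$, so $\varphi_j(p)\le2w_j$. Lemmas~\ref{lem:window}(iv) and~\ref{lem:pivot} give $A_x\le4F_{2x}+4M_{2x}$, and integration yields
\begin{equation}\label{eq:charge}
\Psi_2(t)\le8\Phi^*(t)+8\sum_j\varphi_j(p).
\end{equation}

\subsection{Deflation Lemma}

The next lemma compares one instance with many others. Each of them shrinks a single job and has its own WSETF schedule.

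\begin{lemma}[Deflation Lemma]\label{lem:deflation}
Let $p$ be a size vector and $I$ a set of jobs. For $j\in I$, let $p^{j}$ arise from $p$ by replacing $p_j$ with a positive number at most $p_j/(200m)$. Then $\sum_{j\in I}\varphi_j(p^j)\le5\Phi^*(t)$, where $\Phi^*$ refers to $p$.
\end{lemma}

\begin{proof}
Throughout, the reference schedule and the word ``small'' refer to $p$. Jobs with $f_j\ge1/2$ contribute at most $2w_j\le4w_jf_j$ each, and thus at most $4\Phi^*(t)$ together.

For the other jobs, fix a level $x$. Let $C$ be the set of $j\in I$ with $f_j<1/2$ that belong to $G_x$ in instance $p^j$. Let $z_j\le p_j/(200m)$ be the value of $j$ in that instance. Let $\vol^*_x:=\sum_{i\text{ $x$-small}}f_ip_i$. Since $\int_0^\infty\vol_x^*\,dx/x^2=\Phi^*(t)$, it suffices to prove $\sum_{j\in C}z_j\le\vol^*_x$.

Each $j\in C$ is pivotal in $p^j$. So for some $s_j\le q_j$, the small jobs in $J(s_j)\setminus\{j\}$ have total size at least $t-s_j-49mz_j\ge t-s_j-p_j/4$. The reference schedule does at most $t-s_j$ work on $J(s_j)$, and $e_j^*>p_j/2$. Therefore
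\begin{equation}\label{eq:deflate}
\vol_x^*\ \ge\ \frac{p_j}{4}+\sum_{i\in J(s_j)\setminus\{j\}\text{ not small}}e_i^* .
\end{equation}
We distinguish two kinds of jobs in $C$.
\begin{itemize}
\item \emph{Jobs that are not small.} Apply \eqref{eq:deflate} to the one released first. All others lie in its window and have $e_i^*>p_i/2$. Their total size is thus at most $4\vol_x^*$, and their total value is at most $\vol_x^*/(50m)$.
\item \emph{Small jobs.} By \eqref{eq:deflate}, each has $z_j\le\vol_x^*/(50m)$. At most $m$ of them have their value in any range $(y/2,y]$. Otherwise, take $m+1$ of them and let $j$ be released first. In instance $p^j$, each of the other $m$ jobs $i$ has value $p_i\ge200mz_i>z_j$ and slack at most that of $j$. All of them are pivotal there, which contradicts $j\in G_x$. Summing over dyadic ranges, the total value is at most $2m\cdot\vol_x^*/(50m)$.
\end{itemize}
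The two bounds add up to at most $\vol^*_x$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}\label{sec:coupling}

Let $D:=D(200m)$, which we may assume is finite. Sample $p_j=Q_j(U_j)$, where the $U_j$ are independent and uniform on $(0,1)$, and $Q_j(u):=\sup\{y:\Pr[p_j>y]>u\}$. If $\Pr[p_j>y]>u$, then $\Pr[p_j>200my]>u/D$. Hence $Q_j(u/D)\ge200m\,Q_j(u)$.

Let $I:=\{j:U_j<1/D\}$. For $j\in I$, let $p^j$ replace $p_j$ with $Q_j(DU_j)\le p_j/(200m)$. Conditioned on $j\in I$, the vector $p^j$ has the original distribution of $p$. By the Deflation Lemma,
\[
\sum_j\E[\varphi_j(p)]=D\cdot\E\Bigl[\sum_{j\in I}\varphi_j(p^j)\Bigr]\le5D\cdot\E[\Phi^*(t)].
\]
Together with \eqref{eq:charge}, this proves the lemma.\qed

\section{Analysis for Unit Weights}

Both noises in Theorem~\ref{thm:unit} can be sampled in two stages. First draw $\lo_j$ and $g_j$ with $\eps\lo_j/4\le g_j\le\lo_j$. Then let a fair coin choose $p_j\in\{\lo_j,\lo_j+g_j\}$. For uniform noise, pair $\xi\in[1,1+\eps/2]$ with $\xi+\eps/2$. For Pareto noise, write $\xi=U^{-\eps}$ with $U$ uniform on $(0,1]$, and pair $U=2^{-i}u$ with $2^{-i}(u-1/4)$ for $u\in(3/4,1]$ and integers $i\ge0$.

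We condition on the first stage, so expectations in the lemmas below are over the coins. The \emph{scale} of $j$ is the number $y\in2^{\mathbb Z}$ with $y/2<\lo_j\le y$. Define
\[
Z_t(x,s):=\sum_{j\in J(s):\ \lo_j\le x}p_j-(t-s)\qquad\text{and}\qquad V_t(x):=\max_{0\le s\le t}Z_t(x,s)\ge0 .
\]
Every schedule has at least $V_t(x)$ work left on the jobs with $\lo_j\le x$. Hence
\begin{equation}\label{eq:V}
\sum_{x\in2^{\mathbb Z}}\frac{V_t(x)}{x}\le\sum_jf_jp_j\cdot\frac{2}{\lo_j}\le4\Phi^*(t).
\end{equation}

\begin{defn}[Critical scales]
Let $Y_t(y)$ be the maximum of $Z_t(8y,s)$ over all $s$ for which $J(s)$ contains a job of scale $y$, or $-\infty$ if there is no such $s$. Scale $y$ is \emph{critical} at time $t$ if $Y_t(y)\ge-36my$. Let $N(t)$ be the number of critical scales.
\end{defn}

\begin{lemma}\label{lem:reduce}
For every outcome, SRPT has at most $64\Phi^*(t)+10mN(t)$ active jobs at time $t$, and WSETF satisfies $\Psi_2(t)\le O(m)\Phi^*(t)+O(m\log2m)N(t)$.
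\end{lemma}

\begin{lemma}\label{lem:critical}
We have $\int\E[N(t)]\,dt\le O(m^2\eps^{-3}\log^2(2m/\eps))\int\E[\Phi^*(t)]\,dt$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:unit}]
Combine the two lemmas and average over the first stage. This proves the bound for SRPT. For WSETF under Pareto noise, use in addition that $\E[W(t)]\le(3/\eps)\E[\Psi_2(t)]$. This follows from Lemma~\ref{lem:survival}, because $\lambda^{-1/\eps}\ge1/3$ on $[1,1+\eps]$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduce}}

\paragraph{SRPT.}
SRPT runs the job with the $i$th smallest remaining size on machine $i$, with ties broken by index. The order of two active jobs never changes. Suppose that some job of scale $y$ is active at time $t$, and let $j$ be the last such job in this order. Note that $p_j\le2y$.

Let $s\le q_j$ be the earliest time such that during $(s,q_j)$ all machines run jobs of remaining size at most $p_j$. At most $m$ jobs released before $s$ are active with remaining size at most $p_j$ at time $s$, since all of them were running just before $s$. Call them \emph{old}, and let $C:=\{i\in J(s):p_i\le p_j\}$. Every job processed during $(s,q_j)$, and every job ahead of $j$, is old or in $C$. After $q_j$, at most $mp_j$ capacity is unused or spent behind $j$. So SRPT does at least $t-s-2mp_j\ge t-s-4my$ work on $C$.

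It follows that $y$ is critical and that $C$ has at most $V_t(8y)+4my$ work left. Hence at most $m+8m+2V_t(8y)/y$ active jobs of scale $y$ have remaining size at least $y/2$. At most $m$ have smaller remaining size. Indeed, the last of these was running at some time with remaining size below $y/2$, and the others were then already released and ahead of it. Summing over $y$ and using \eqref{eq:V} proves the bound.

\paragraph{WSETF.}
Call $x\in2^{\mathbb Z}$ \emph{occupied} if some active job $j$ has $x/2\le e_j<x$. With unit weights, $v(s)\le mx$ at sparse times, and $\sum_{x\in2^{\mathbb Z}}F_x/x\le2\Phi^*(t)$. So Lemma~\ref{lem:window}(iv) gives
\[
\Psi_2(t)\le\sum_{x\text{ occupied}}\frac{2A_x}{x}\le8\Phi^*(t)+4m\cdot|\{x\text{ occupied}\}| .
\]
At most $16\Phi^*(t)$ values of $x$ have $F_{2x}\ge x/4$. Consider any other occupied $x$ and its job $j$. Then $f_j<1/2$. For $s=\last(q_j)$, Lemma~\ref{lem:window}(i) gives $\gap(s)\le2mx$. Since $e_i^*-a_i\ge-f_ia_i$ for all $i$, part (ii) gives $e_j^*-a_j\le2\gap(s)+F_{2x}$. Thus $p_j<2e_j^*\le11mx$, and the scale $y$ of $j$ lies in $[x/4,22mx]$. By part (iii), $Y_t(y)\ge-9mx\ge-36my$, so $y$ is critical. Each critical $y$ arises from $O(\log2m)$ values of $x$.\qed

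\subsection{Entropy Lemma}

We first count critical scales in the \emph{mean instance}, which has sizes $\bar p_j:=\lo_j+g_j/2$. We write $\bar Z$, $\bar V$, and $\bar Y$ for its quantities. The \emph{deviations} $p_j-\bar p_j=\pm g_j/2$ are independent and symmetric. In particular, $\bar V_t(x)\le\E[V_t(x)]$. We write $|\cdot|$ for the length of a set of times.

\begin{lemma}[Entropy Lemma]\label{lem:entropy}
For every $\lambda\ge1$,
\[
\sum_{y\in2^{\mathbb Z}}\bigl|\{t:\bar Y_t(y)\ge-\lambda y\}\bigr|\le O\bigl(\lambda^2\eps^{-3}\log^2(2\lambda/\eps)\bigr)\int\E[\Phi^*(t)]\,dt .
\]
\end{lemma}

\begin{proof}
Let $R$ be the power of two in $[2^{13}\lambda/\eps,2^{14}\lambda/\eps)$. Split $2^{\mathbb Z}$ into $\log_2R$ geometric sequences of ratio $R$. We fix one of them, $(x_k)_{k\in\mathbb Z}$, and treat the scales $y=2x_{k-1}$. Let
\[
X_k:=\frac{\eps x_k}{1440}\qquad\text{and}\qquad\nu_k(t):=\frac{\E[V_t(x_k)]}{\eps x_{k-1}} .
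\]
By \eqref{eq:V}, $\sum_k\nu_k(t)\le(4R/\eps)\E[\Phi^*(t)]$. It therefore suffices to bound the contribution of these scales by $O(R\log R)\sum_k\int\nu_k(t)\,dt$.

Job $j$ has \emph{class} $k$ if $x_{k-1}<\lo_j\le x_k$. Let $\Pi$ schedule the mean instance on one machine of speed $1$, always running a job of lowest class. For an interval $c$, let $I_k(c)$ be the time in $c$ during which $\Pi$ does not work on classes up to $k$.

\medskip\noindent\emph{Step 1: Cells.}
We build nested partitions of $[0,\infty)$ into intervals, called \emph{$k$-cells}, with $X_k\le I_k(c)\le6X_k$. Start with an index $k_0$ below all classes and with intervals of length $X_{k_0}$.

Given the $(k-1)$-cells, greedily merge consecutive ones into \emph{pieces} with $X_k\le I_k\le2X_k$. An interval is \emph{loaded} if $\Pi$ does a positive amount of class-$k$ work in it. Extend each maximal run of loaded pieces by the next piece, and split the extended run into groups of two or three consecutive pieces. These groups are the \emph{busy} $k$-cells. Each begins with a loaded piece. Every other piece is a $k$-cell by itself. The \emph{children} of a $k$-cell are the $(k-1)$-cells in it.

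Suppose that $\bar Y_t(y)\ge-\lambda y$ for $y=2x_{k-1}$, and that $\nu_k(t)<1$. We claim that $t$ lies in a busy $k$-cell. Some $J(s)$ contains a class-$k$ job and satisfies $\bar Z_t(x_k,s)\ge-\lambda y$. At time $t$, the work that $\Pi$ has left on classes up to $k$ is $\bar V_t(x_k)<y/2$. So $\Pi$ has worked on that job, and $I_k([s,t])\le\lambda y+y/2<X_k$. No complete piece fits into $[s,t]$, so $t$ lies in a loaded piece or in the next one. This proves the claim. The times with $\nu_k(t)\ge1$ have length at most $\int\nu_k(t)\,dt$, so it remains to bound the total length of the busy cells.

\medskip\noindent\emph{Step 2: Telescoping.}
Define $\mathcal E_k:=\sum_{c}|c|\ln(|c|/I_k(c))$, where the sum ranges over all $k$-cells. Only finitely many terms are nonzero, $\mathcal E_k\ge0$, and $\mathcal E_{k_0}=0$. Suppose that the children $c'$ of $c$ get positive masses with $\sum_{c'}\mu(c')\le I_k(c)$. Then the log-sum inequality gives
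\begin{equation}\label{eq:logsum}
|c|\ln\frac{|c|}{I_k(c)}\le\sum_{c'}|c'|\ln\frac{|c'|}{I_{k-1}(c')}+\sum_{c'}|c'|\ln\frac{I_{k-1}(c')}{\mu(c')} .
\end{equation}
If $c$ is not busy, take $\mu=I_{k-1}$, and the last sum vanishes.

Now let $c$ be busy. Call a child \emph{marked} if one of the (up to) $14$ children of $c$ directly before it is loaded. Let $a\ge1$ be the number of unmarked loaded children. We claim that the marked children have total $I_k$ at least $7aX_{k-1}$.
\begin{itemize}[nosep]
\item Between any two unmarked loaded children lie at least $14$ marked unloaded ones, each with $I_k=I_{k-1}\ge X_{k-1}$. This gives $14(a-1)X_{k-1}$, which suffices if $a\ge2$.
\item If $a=1$, then either $c$ has $14$ marked unloaded children, or all children after the first loaded one are marked. In the latter case they cover the second piece of $c$ and give at least $X_k$.
\end{itemize}
On an unmarked child, $I_{k-1}$ exceeds $I_k$ only if the child is loaded, and then by at most $6X_{k-1}$. So the unmarked children have total $I_{k-1}$ at most $I_k(c)-X_{k-1}$.

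Let $\eta:=1/(12R)$. Give each unmarked child $c'$ the mass $(1+\eta)I_{k-1}(c')$, and give the $i$th marked child the mass $X_{k-1}/(4i^2)$. The total is at most $I_k(c)-X_{k-1}+6\eta X_k+X_{k-1}/2=I_k(c)$. The last logarithm in \eqref{eq:logsum} equals $-\ln(1+\eta)$ for unmarked children. For the $i$th marked child it is at most $\ln(24i^2)\le\ln(48i^2)-\ln(1+\eta)$. We sum \eqref{eq:logsum} over all cells and all $k>k_0$ up to the largest class. The entropies telescope, and we obtain
\begin{equation}\label{eq:telescope}
\ln(1+\eta)\sum_k\ \sum_{c\text{ busy $k$-cell}}|c|\ \le\ \sum_k\ \sum_{c\text{ busy $k$-cell}}\ \sum_i|c_i|\ln(48i^2),
\end{equation}
where $c_i$ is the $i$th marked child of $c$.

\medskip\noindent\emph{Step 3: The optimum pays for marked children.}
Let $t\in c_i$. We show that $\ln(48i^2)=O(\nu_k(t)\log R)$. With \eqref{eq:telescope}, this completes the proof.

For $u\le t$, let $s(u)\le u$ be the earliest time such that $\Pi$ works on classes up to $k$ throughout $(s(u),u)$. Every job of these classes that $\Pi$ processes in $(s(u),t)$ lies in $J(s(u))$. Hence $\bar Z_t(x_k,s(u))\ge-I_k([u,t])$. A class-$k$ job deviates from its mean by at least $\eps x_{k-1}/8$.

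First let $u$ be the start of a loaded child among the $14$ before $c_i$. Then $I_k([u,t])\le90X_{k-1}=\eps x_{k-1}/16$, and $J(s(u))$ contains a class-$k$ job. With probability at least $1/4$, this job deviates upwards and the other deviations in $Z_t(x_k,s(u))$ have nonnegative sum. Thus $\nu_k(t)\ge1/64$.

Next let $u$ be the start of $c$, and let $n\ge1$ be the number of class-$k$ jobs in $J(s(u))$. By Khintchine's inequality, a sum of independent symmetric two-point variables with variance $\varsigma^2$ has expected positive part at least $\varsigma/3$. As $I_k([u,t])\le6X_k$, we get $\nu_k(t)\ge\sqrt n/24-R/240$. Moreover,
\[
(i-1)X_{k-1}\le I_{k-1}([u,t])\le6X_k+2x_kn .
\]
Therefore $i=O(R^2n)=O\bigl(R^2(R+\nu_k(t))^2\bigr)$. Since $\nu_k(t)\ge1/64$, the claim follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:critical}}

We now pass from the mean instance to the random one. Fix $t$ and $y$, and let $\delta:=36my$. We claim that for $L\ge2$,
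\begin{equation}\label{eq:tail}
\bar Y_t(y)<-L\delta\quad\Longrightarrow\quad\Pr[Y_t(y)\ge-\delta]\le16\Pr[V_t(8y)\ge\delta]+O(L^{-4}).
\end{equation}

List the jobs with $\lo_j\le8y$ by decreasing release date, so that every window $J(s)$ corresponds to a prefix. Each deviation is at most $4y\le\delta$ in absolute value. From the start of the list, cut off eight consecutive blocks, each with variance in $[L\delta^2,2L\delta^2]$. The \emph{head} is their union, or the whole list if it runs out earlier. By Hoeffding's maximal inequality, some prefix of the head has total deviation at least $(L-1)\delta$ with probability at most $\exp(-(L-1)^2/(32L))=O(L^{-4})$. If this does not happen, then $Y_t(y)\ge-\delta$ implies that all eight blocks exist and that $Y'\ge-\delta$. Here $Y'\le V_t(8y)$ is the maximum defining $Y_t(y)$, restricted to windows that contain all eight blocks.

Let $S$ be the total deviation of one block, and let $T(a):=\Pr[S\ge a]$. By the Berry--Esseen theorem, $T(a)-T(a+2\delta)\le Q$ for all $a$, where $Q=O(L^{-1/2})$. Call the block \emph{extreme} if $T(S)\le2Q$. This has probability at most $2Q$, so all eight blocks are extreme with probability $O(L^{-4})$.

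Given the coins outside the block, the events $Y'\ge-\delta$ and $Y'\ge\delta$ have the form $S\ge a$ and $S\ge a+2\delta$. If the first can occur while the block is not extreme, then $T(a)>2Q$, and so $T(a)\le2T(a+2\delta)$. Hence $\Pr[Y'\ge-\delta\text{ and the block is not extreme}]\le2\Pr[Y'\ge\delta]$. Summing over the blocks proves \eqref{eq:tail}.

By \eqref{eq:tail} and Markov's inequality, we have in all cases
\[
\Pr[y\text{ is critical at }t]\le\frac{16\,\E[V_t(8y)]}{36my}+\sum_{i\ge1}O(2^{-4i})\cdot\mathbf 1\bigl[\bar Y_t(y)\ge-2^i\cdot36my\bigr].
\]
Sum over $y$ and integrate over $t$. Bound the first term by \eqref{eq:V}, and the $i$th summand by the Entropy Lemma with $\lambda=2^i\cdot36m$. The series over $i$ converges, and the lemma follows.\qed

\section{Lower Bounds}\label{sec:lower}

As in \cite{MPT94,LR07,CKZ01}, we preserve a bad state by a long stream of small jobs. Here the stream is noisy too. Let $\mu:=\E[\xi]<\infty$. A \emph{stream} of $n$ jobs on $[a,b]$ has spacing $\tau=(b-a)/n$ and releases a job of base size $\tau/\mu$ at each of the times $a,a+\tau,\dots,b-\tau$. Its \emph{discrepancy} $\Delta$ is the supremum, over subintervals of $[a,b]$, of the absolute difference between the length and the released work. By the strong law of large numbers and uniform integrability, $\E[\Delta]/(b-a)\to0$ as $n\to\infty$.

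\subsection{A Single Machine}

The next lemma completes the proof of Theorem~\ref{thm:single}. For Pareto noise, let $\beta\uparrow1/\eps$. If all moments are finite, let $\beta\to\infty$.

\begin{lemma}
If $\beta>1$ and $\E[\xi^\beta]<\infty$, then every randomized non-clairvoyant algorithm has ratio at least $\beta^{\beta/(\beta-1)}$ for unit weights on one machine.
\end{lemma}

\begin{proof}
By averaging, we may choose the base sizes at random. Release $N$ jobs at time $0$, with independent base sizes satisfying $\Pr[\hat p>y]=y^{-\beta}$ for $y\ge1$. Then $S(y):=\Pr[p>y]=y^{-\beta}\E[\min\{y,\xi\}^\beta]$. After rescaling the base sizes, $S(y)\le y^{-\beta}$ and $S(y)\sim y^{-\beta}$. Let $h(y):=\E[(p-y)^+]\le y^{1-\beta}/(\beta-1)$.

Fix a small $\eta>0$. For all large $\gamma$ and all $\theta\ge0$,
\begin{equation}\label{eq:tangent}
S(\theta+1)\ge(1-\eta)\Bigl(\frac{\beta\,h(\theta)}{\gamma}-\frac{\gamma^{-\beta}}{\beta-1}\Bigr).
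\end{equation}
Indeed, above some $\theta_0$ we have $S(\theta+1)\ge(1-\eta)\theta^{-\beta}$, and $(\beta-1)\theta^{-\beta}+\gamma^{-\beta}\ge\beta\theta^{1-\beta}/\gamma$ by the weighted AM--GM inequality. Below $\theta_0$, the left side is at least $S(\theta_0+1)>0$ and the right side is at most $\beta\E[p]/\gamma$.

Let $\omega:=\gamma^{1-\beta}/(\beta-1)$ and $z:=(1-\eta)\beta^{1/(\beta-1)}\gamma$. Since $\E[p\cdot\mathbf 1[p>z]]\sim(1-\eta)^{1-\beta}\omega$, we can fix $\gamma$ so large that this expectation exceeds $\omega$ and \eqref{eq:tangent} holds. Let $t:=N(\E[p]-\omega)$. For an integer $K$, add a stream on $[t,t+KN]$. Choose its spacing, independently of $N$, so small that its jobs of size above $1$ have total size $B$ with $\E[B]\le\eta\gamma^{-\beta}N$.

Define $\theta_j$ as in Lemma~\ref{lem:survival} for the given algorithm. It is independent of $p_j$. The expected work left at time $t$ is $\sum_j\E[h(\theta_j)]\ge N\omega$. By \eqref{eq:tangent}, the number $M$ of initial jobs with more than one unit left satisfies $\E[M]\ge(1-\eta)\gamma^{-\beta}N$. If the algorithm has completed $k$ of them at some time during the stream, then at least $k-\Delta-B$ stream jobs are active. Hence
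\[
\E[\ALG]\ge KN\cdot\E[M-\Delta-B]\ge(1-2\eta)\gamma^{-\beta}KN^2-o(N^2).
\]

An offline schedule runs the initial jobs of size at most $z$ until time $t$. With probability $1-o(1)$ it completes all of them. It then serves the stream in order of arrival, with flow times at most $\Delta$, and finally runs the remaining jobs. Thus $\E[\OPT]\le z^{-\beta}KN^2+2\E[p]N^2+o(N^2)$. Let $N\to\infty$, then $K\to\infty$, and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fractional}]
Release $N$ unit-weight jobs at time $0$. Independently, each has size $N^2$ with probability $g$ and size $1$ otherwise. Let $t:=(1-g)N$ and define $\theta_j$ as before. Then $\sum_j\min\{\theta_j,1\}\le t$. So at time $t$ the unit jobs have expected remaining work at least $(1-g)gN$, and the long jobs have expected fractional weight at least $gN-1$. A schedule that runs unit jobs first has expected fractional weight $gN+O(\sqrt N)$.

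From time $t$ on, release one unit job per time unit. The fractional weight of the algorithm cannot fall below its earlier value, and that of the other schedule grows by at most $1$. As this stream becomes long and $N\to\infty$, we obtain a ratio of at least $2-g$. Let $g\to0$.
\end{proof}

\subsection{Parallel Machines}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:parallel}]
Each machine has speed $1/m$. Suppose that an algorithm is $c$-competitive. Let $S(y):=\Pr[\xi>y]$, fix $y>0$, and let $T:=my$. We use two instances.
\begin{enumerate}[nosep]
\item Job $0$ has release date $0$, weight $1$, and base size $1/m$, so it needs machine time $\xi_0$. In addition, there is a stream on $[0,T]$ with $N$ jobs of weight $B/N$.
\item The second instance adds a stream on $[T+y,T+y+L]$ with $N$ jobs of weight $B'/N$.
\end{enumerate}
All $o(1)$ terms refer to $N\to\infty$. Let $\Delta$ be the sum of the two discrepancies, so $\E[\Delta]=o(1)$.

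\medskip\noindent\emph{The optimum.}
List-schedule the stream jobs in order of arrival. Each has size at most $\Delta$. Suppose that job $i$ waits until time $u'$, and let $[u,u']$ be the maximal interval ending at $u'$ in which all machines are busy. The work done in it belongs to jobs released in $[u,q_i]$ and to at most $m$ earlier jobs. So $u'-q_i\le(m+1)\Delta$, and all flow times are at most $(2m+1)\Delta$. Running job $0$ last gives $\E[\OPT_1]\le T+\mu+o(1)$.

In the second instance, put job $0$ first in the list if $\xi_0\le my$. It then completes by time $T$ and adds at most $y$ work to the count above. This delays the first stream by at most $y$. The bound for the second stream is unchanged: if job $0$ is counted, then $[u,q_i]$ contains the pause of length $y$. If $\xi_0>my$, run job $0$ last. Hence
\[
\E[\OPT_2]\le L\cdot S(my)+T+y+\mu+By+o(1),
\]
and only the $o(1)$ term depends on $B'$.

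\medskip\noindent\emph{The algorithm.}
Fix $\delta,\eta>0$ and consider a stream on $[a,b]$ of total weight $B$. For a large constant $K$, the following holds with probability $1-o(1)$: we have $\Delta\le\delta/(8m)$, and the stream jobs with noise above $K$ have total size at most $\delta/(8m)$. Suppose that in this event job $0$ runs for time $\delta$ during $[a,b]$. Then at time $b+\delta/(2m)$, at least $\delta/(4m)$ work is left on stream jobs of size $O(1/N)$. So $\Omega(N)$ of them have flow time at least $\delta/(2m)$. The cost is $\Omega(B)$, with a constant independent of $B$ and $N$.

By competitiveness on the first instance, we can therefore choose $B$ so that job $0$ runs for time $\delta$ during the first stream with probability at most $\eta+o(1)$. The same holds in the second instance, which looks identical until time $T$. Given $B$ and $L$, competitiveness on the second instance lets us choose $B'$ with the same guarantee for the second stream. With probability at least $S(y+2\delta)-2\eta-o(1)$, job $0$ is then still active at the end of the second stream. Letting $N\to\infty$ gives
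\[
L\bigl(S(y+2\delta)-2\eta\bigr)\le c\bigl(L\cdot S(my)+T+y+\mu+By\bigr).
\]
Let $L\to\infty$ and then $\delta,\eta\to0$. We obtain $S(y)\le c\,S(my)$ for every $y>0$, that is, $c\ge D_\xi(m)$.
\end{proof}

\end{document}
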